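# Nonconvex Energy Markets with Fixed Charges: Sharp Bounds on the Range of Fees Without an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Start-up costs and line switching fees can destroy competitive equilibria. We scale all such charges by a factor $\beta$ and ask how large the set of factors without an equilibrium can be, measured by $d\beta/\beta$. Consider $m$ on/off units with strongly convex variable costs and relative price impact at most $R$, in a market that clears for every fixed on/off pattern. The worst-case measure is exactly $2m\ln(1+R)$ for equal charges and exactly $2(2^m-1)\ln(1+R)$ for arbitrary charges. It does not depend on the level of demand.

We then study DC line switching with a common fee, quadratic transport costs, no flow limits, and a connected network of fixed lines. Suppose that the cost coefficients are proportional to the reactances along every cycle and equal on the switchable lines. Then the measure is at most $2\ln(T/T_0)$ for every market, where $T$ and $T_0$ are the weighted numbers of spanning trees with and without the switchable lines. This is sharp if those lines form a forest. On every simple graph that violates the proportionality, one suitably chosen switchable line and a suitable market make the measure infinite.

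*Key words and phrases.* Energy markets, Fixed charges, Existence of equilibria, Transmission switching, Spanning trees.

## 1. Introduction

A price taker compares a fixed charge with the profit available at current prices. Its decision, however, moves those prices. A power line may look profitable while it is off and lose money once it is on, in which case no competitive equilibrium exists. For a single good, this is the classical integer problem of free entry; see Baumol and Fischer (1978) and Scarf (1994).

Grübel et al. (2022) give an algorithm that decides existence in such markets. They apply it to a transmission system operator (TSO) who pays a fee $\beta$ for every switchable line in service. In one experiment with five switchable lines, they vary $\beta$. The equilibrium disappears at about $\beta=0.7$ and returns at $\beta=17\,524$. They suggest that a lower fee, a higher fee, or a higher transport cost may restore existence. This raises the question of the present paper: **over how many orders of magnitude of the fee can an equilibrium be absent?** An answer cannot come from treating the lines separately. Switching one line changes the value of all others, and there are exponentially many topologies.

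Most of the literature fixes the market. Existence is then equivalent to a zero duality gap (Harks and Schwarz 2023). A positive gap can be bounded (Starr 1969; Aubin and Ekeland 1976), expressed as regret (Duguet et al. 2026), or removed by additional prices (O'Neill et al. 2005). The closest work on the frequency of exact equilibria is Hübner (2026). He bounds their probability from below when the players' convexified problems are independent and identically distributed. Our main bounds concern one arbitrary market and use no randomness.

For quadratic costs, the convexified problem is the perspective relaxation (Frangioni and Gentile 2006; Dong et al. 2015). Pilanci et al. (2015) characterize its exactness in sparse regression by a threshold test, and Couvreur and Bresler (2000) show that backward elimination is optimal under a small-noise condition. We know of no earlier bound on the total range of charges for which exactness fails.

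Our first contribution is the exact worst case for markets with strongly convex on/off units and bounded price impact $R$ (Theorem 3.1). If the charges take $r$ distinct values with multiplicities $m_1,\dots,m_r$, the worst-case logarithmic measure is
$$2\Big(\prod_{i=1}^r(m_i+1)-1\Big)\ln(1+R).$$
For equal charges, solving the market for just $m+1$ on/off patterns yields equilibria for all $\beta$ outside a set of at most this measure.

Our second contribution concerns line switching without flow limits over a connected fixed network. For a common fee and transport costs proportional to reactances along cycles, we obtain bounds that depend on the network alone (Theorem 4.3). With equal cost coefficients on the switchable lines, the bound is given by a ratio of spanning tree counts, and it is sharp if these lines form a forest (Theorem 4.5). On simple graphs the proportionality cannot be dropped (Theorem 4.6). Under this proportionality, the same ratio also bounds the probability of existence in a family of random linear markets (Theorem 4.7).

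Section 2 states the model, Section 3 proves the general result, Section 4 treats energy markets, and Section 5 concludes.

## 2. The Market Equilibrium Problem with Fixed Charges

There are $n$ goods with prices $\pi\in\mathbb R^n$ and a set $I$ of $m$ units. A unit that is off does nothing. A unit $a$ that is on pays the charge $\beta w_a$, where $w_a>0$ is its weight. It chooses $q_a$ from a closed convex set $Y_a\ni0$ in some Euclidean space, supplies $B_aq_a\in\mathbb R^n$ for a given matrix $B_a$, and incurs the cost $c_a(q_a)$.

We assume that $c_a$ is continuous, that $c_a(0)=0$, and that $c_a-\alpha_a\|\cdot\|_2^2$ is convex for some $\alpha_a>0$. The gross profit
$$g_a(\pi):=\max_{q\in Y_a}\ \pi^\top B_aq-c_a(q)\ \ge 0$$
then has a unique maximizer $q_a(\pi)$.

All other players form the *background*. They choose a total net demand $x$ to attain
$$S(\pi):=\sup_x\ U(x)-\pi^\top x,$$
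where $U:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ is their joint utility. A price $\pi$ *clears* the set $Z\subseteq I$ if $\sum_{a\in Z}B_aq_a(\pi)$ is a best response of the background to $\pi$. An *equilibrium at level $\beta$* is a set $Z$ together with a clearing price $\pi$ such that
$$g_a(\pi)\ge\beta w_a\quad(a\in Z),\qquad g_a(\pi)\le\beta w_a\quad(a\notin Z).\tag{1}$$

We study
$$N:=\{\beta>0:\text{there is no equilibrium at level }\beta\},\qquad \mu(N):=\int_N\frac{d\beta}{\beta},$$
with $\mu$ understood as an outer measure. Price changes are measured by the seminorm
$$\|p\|:=\max_{a\in I}\frac{\|B_a^\top p\|_2}{2\sqrt{\alpha_a}}.$$

**Assumption 1.**

(a) Every $Z\subseteq I$ has a clearing price. We fix one, call it $\pi^Z$, and put $x^Z:=\sum_{a\in Z}B_aq_a(\pi^Z)$.

(b) There is an $R>0$ such that, for all $Z,Z'\subseteq I$ and $p=\pi^{Z'}-\pi^Z$,
$$S(\pi^{Z'})-S(\pi^Z)+p^\top x^Z\ \ge\ \|p\|^2/R.\tag{2}$$

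The left-hand side of (2) is the amount that the background gains by adjusting to the new price. It is a sum of nonnegative terms, one for each background player. The constant $R$ measures how strongly a unit can move the prices.

**Example 2.1.** Take one good with inverse demand $P_0-\sigma d$ and one unit with cost $\alpha q^2$ and weight $1$. Then (2) holds with $R=\sigma/(2\alpha)$. The price is $P_0$ when the unit is off and $P_0/(1+R)$ when it is on. Hence
$$N=\Big(\frac{P_0^2}{4\alpha(1+R)^2},\ \frac{P_0^2}{4\alpha}\Big),\qquad \mu(N)=2\ln(1+R).$$
The demand level $P_0$ shifts this window without changing its measure.

## 3. Existence of Equilibria

For $Z\subseteq I$, define
$$W(Z):=S(\pi^Z)+\sum_{a\in Z}g_a(\pi^Z),\qquad 
\beta^-(Z):=\max_{a\notin Z}\frac{g_a(\pi^Z)}{w_a},\qquad 
\beta^+(Z):=\min_{a\in Z}\frac{g_a(\pi^Z)}{w_a},$$
with $\beta^-(I)=0$ and $\beta^+(\emptyset)=\infty$. Here $W(Z)$ is the welfare before charges. By (1), the pair $(Z,\pi^Z)$ is an equilibrium exactly for $\beta\in[\beta^-(Z),\beta^+(Z)]$. This interval may be empty.

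**Algorithm 1: Computing equilibria along the range of charges**

1. Set $Z:=I$.
2. Report $(Z,\pi^Z)$ for all $\beta\in[\beta^-(Z),\beta^+(Z)]$. If $Z=\emptyset$, stop.
3. Choose $a\in Z$ attaining $\beta^+(Z)$, and set $s:=\max\{\beta^-(Z),\beta^+(Z)\}$.
4. Let $F:=\{e\notin Z:w_e<w_a\}$. Choose $Y\subseteq F$ maximizing
$$W\big((Z\setminus\{a\})\cup Y\big)-(1+R)\,s\sum_{e\in Y}w_e .$$
5. Set $Z:=(Z\setminus\{a\})\cup Y$ and return to Step 2.

For equal weights, $F$ is empty. The algorithm then simply switches off the least profitable unit in each round.

**Theorem 3.1.** *Suppose that Assumption 1 holds and that the weights take $r$ distinct values with multiplicities $m_1,\dots,m_r$. Put $J:=\prod_{i}(m_i+1)-1$.*

*(a) Algorithm 1 reports an equilibrium for every $\beta>0$ outside a union of at most $J$ intervals of the form $[s,(1+R)^2s)$. In particular,*
$$\mu(N)\le 2J\ln(1+R).$$

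*(b) For every $R>0$ and all $m_1,\dots,m_r$, this bound is the supremum of $\mu(N)$ over all markets and weights with these parameters. It is attained if $r=1$.*

Thus $J=m$ for equal charges and $J=2^m-1$ for pairwise distinct charges.

### 3.1. The Upper Bound

**Lemma 3.2.** *For every unit $a$, all prices $\pi,\pi'$, and $p=\pi'-\pi$,*
$$g_a(\pi')\ge g_a(\pi)+p^\top B_aq_a(\pi),\tag{3}$$
$$|p^\top B_aq_a(\pi)|\le2\|p\|\sqrt{g_a(\pi)},\tag{4}$$
$$\big|\sqrt{g_a(\pi')}-\sqrt{g_a(\pi)}\big|\le\|p\|.\tag{5}$$

*Proof.* Let $q=q_a(\pi)$. Inequality (3) holds because $q$ remains feasible at $\pi'$. Strong concavity of the unit's objective gives
$$\pi^\top B_aq'-c_a(q')\le g_a(\pi)-\alpha_a\|q'-q\|_2^2\qquad(q'\in Y_a).$$
Taking $q'=0$ yields $\alpha_a\|q\|_2^2\le g_a(\pi)$, and (4) follows from the Cauchy–Schwarz inequality. Adding $p^\top B_aq'$ to both sides and maximizing over $q'$ yields
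$$g_a(\pi')\le g_a(\pi)+p^\top B_aq+\|p\|^2\le\big(\sqrt{g_a(\pi)}+\|p\|\big)^2.$$
Exchanging $\pi$ and $\pi'$ completes (5). □

The next lemma bounds the price change caused by switching off one unit. Any number of other units may enter at the same time, provided that none of them becomes less profitable.

**Lemma 3.3.** *Let $a\in Z$, $Y\cap Z=\emptyset$, and $Z'=(Z\setminus\{a\})\cup Y$. If $g_e(\pi^{Z'})\ge g_e(\pi^Z)$ for all $e\in Y$, then*
$$\|\pi^{Z'}-\pi^Z\|\le R\sqrt{g_a(\pi^Z)}.$$

*Proof.* Put $p=\pi^{Z'}-\pi^Z$, $q_e=q_e(\pi^Z)$, and $q'_e=q_e(\pi^{Z'})$. Adding (2) for the two orders of $Z$ and $Z'$ gives
$$\frac{2\|p\|^2}{R}\le p^\top(x^Z-x^{Z'})=p^\top B_aq_a+\sum_{e\in Z\setminus\{a\}}p^\top B_e(q_e-q'_e)-\sum_{e\in Y}p^\top B_eq'_e.$$
By (3), applied in both directions,
$$p^\top B_eq_e\le g_e(\pi^{Z'})-g_e(\pi^Z)\le p^\top B_eq'_e.$$
So the first sum is nonpositive and the second is nonnegative. By (4), the right-hand side is at most $2\|p\|\sqrt{g_a(\pi^Z)}$. □

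The welfare contribution of a unit controls its profit both before and after entry.

**Lemma 3.4.** *For $a\notin Z$ and $Z'=Z\cup\{a\}$,*
$$\frac{g_a(\pi^Z)}{1+R}\le W(Z')-W(Z)\le(1+R)\,g_a(\pi^{Z'}).$$

*Proof.* For any two sets $Z_1,Z_2$, adding (2) and the inequalities (3) for $e\in Z_1$ gives
$$S(\pi^{Z_2})+\sum_{e\in Z_1}g_e(\pi^{Z_2})\ge W(Z_1)+\|\pi^{Z_2}-\pi^{Z_1}\|^2/R.$$
Put $\delta=\|\pi^{Z'}-\pi^Z\|$. The choices $(Z_1,Z_2)=(Z,Z')$ and $(Z',Z)$ yield
$$g_a(\pi^{Z'})+\delta^2/R\ \le\ W(Z')-W(Z)\ \le\ g_a(\pi^Z)-\delta^2/R.$$
By (5) and the Cauchy–Schwarz inequality,
$$g_a(\pi^Z)\le\big(\sqrt{g_a(\pi^{Z'})}+\delta\big)^2\le(1+R)\big(g_a(\pi^{Z'})+\delta^2/R\big).$$
Both claims follow by substitution. □

*Proof of Theorem 3.1(a).* Consider a round that replaces $Z$ by $Z'=(Z\setminus\{a\})\cup Y$. We claim that
$$\beta^-(Z')\le(1+R)^2s.\tag{6}$$
By the choice of $a$ and $s$, we have $g_e(\pi^Z)\le sw_e$ for $e=a$ and for all $e\notin Z$.

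For $e\in Y$, the optimality of $Y$ and Lemma 3.4 give
$$(1+R)sw_e\le W(Z')-W(Z'\setminus\{e\})\le(1+R)\,g_e(\pi^{Z'}).$$
Hence $g_e(\pi^{Z'})\ge sw_e\ge g_e(\pi^Z)$. Lemma 3.3 therefore applies and shows that $\|\pi^{Z'}-\pi^Z\|\le R\sqrt{sw_a}$.

Now let $e\notin Z'$. If $e\in F$, the optimality of $Y$ and Lemma 3.4 give
$$g_e(\pi^{Z'})\le(1+R)\big(W(Z'\cup\{e\})-W(Z')\big)\le(1+R)^2sw_e.$$
If $e\notin F$, then $w_e\ge w_a$, and (5) gives
$$\sqrt{g_e(\pi^{Z'})}\le\sqrt{sw_e}+R\sqrt{sw_a}\le(1+R)\sqrt{sw_e}.$$
This proves (6).

Order the weight classes by decreasing weight, and record how many units of each class are on. Every round decreases this vector lexicographically. It has $J+1$ possible values, so the algorithm visits sets $Z_0=I,\dots,Z_k=\emptyset$ with $k\le J$. Let $s_j$ be the value of $s$ computed at $Z_j$.

Suppose that nothing is reported for some $\beta>0$. Let $j$ be the largest index with $\beta^-(Z_j)\le\beta$. It exists because $\beta^-(Z_0)=0$. Then $\beta>\beta^+(Z_j)$, so $j<k$ and
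$$s_j\le\beta<\beta^-(Z_{j+1}).\tag{7}$$
By (6), $\beta$ lies in $[s_j,(1+R)^2s_j)$. □

### 3.2. Sharpness

We build a market whose equilibria count from $0$ to $J$ in a mixed-radix system as $\beta$ decreases. Separation of scales is used in a similar way for long regularization paths by Mairal and Yu (2012).

*Proof of Theorem 3.1(b).* Take one good per unit. Unit $a$ supplies $q\in\mathbb R$ of good $a$ at cost $q^2$. Let $U(x)=2h^\top x-x^\top Mx$, where $M$ is positive definite with all diagonal entries equal to $R$.

In terms of $\eta=\pi/2$, we have $q_a=\eta_a$, $g_a=\eta_a^2$, and $S=(h-\eta)^\top M^{-1}(h-\eta)$. If $z$ is the indicator vector of $Z$, the clearing price is the unique solution of
$$\eta=h-M\operatorname{diag}(z)\,\eta.\tag{8}$$
For a change $\Delta\eta$, the left-hand side of (2) equals $\Delta\eta^\top M^{-1}\Delta\eta\ge\max_a(\Delta\eta_a)^2/R$. So Assumption 1 holds.

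Label the units by pairs $(i,j)$ with $1\le i\le r$ and $1\le j\le m_i$. Put $D_i=\prod_{l>i}(m_l+1)$, fix $K>1+R$, and let $\varepsilon>0$. For $a=(i,j)$, set
$$w_a=\varepsilon^{2i},\qquad h_a=\varepsilon^iK^{-jD_i}.$$
Entries of $M$ between distinct units of the same class are zero. For $a=(i,j)$ and a unit $e$ in a class $l<i$, set
$$M_{ae}=M_{ea}=\varepsilon^{i-l}(1+R)(K^{D_l}-1)K^{-jD_i}.$$
This matrix is positive definite for small $\varepsilon$.

Write $\eta_{(i,j)}=\varepsilon^i\xi_{(i,j)}$. Condition (1) says that $|\xi_a|\ge\sqrt\beta$ for units that are on and $|\xi_a|\le\sqrt\beta$ for units that are off. As $\varepsilon\to0$, the rescaled system (8) converges to the nonsingular triangular system
$$(1+Rz_{(i,j)})\,\xi_{(i,j)}=K^{-jD_i}\lambda_i,\qquad
\lambda_i:=1-(1+R)\sum_{l<i}(K^{D_l}-1)\sum_{j}z_{(l,j)}\xi_{(l,j)}.$$
Hence its solutions converge as well. In the limit, $\lambda_1=1$ and
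$$\lambda_{i+1}=\lambda_i\Big(1-\sum_jz_{(i,j)}\big(K^{-(j-1)D_i}-K^{-jD_i}\big)\Big)>0.$$

If $(i,j)$ is off and $(i,j')$ is on for some $j'>j$, then $\xi_{(i,j)}>\xi_{(i,j')}>0$. In this case (1) is strictly violated for every $\beta$.

Otherwise, the running units of class $i$ are $(i,1),\dots,(i,k_i)$ for some $k_i$, and $\lambda_{i+1}=\lambda_iK^{-k_iD_i}$. Put $k=\sum_ik_iD_i\in\{0,\dots,J\}$.

- If $k>0$, let $i$ be the last class with $k_i>0$. Unit $(i,k_i)$ is on and has $\xi=K^{-k}/(1+R)$.
- If $k<J$, let $i$ be the last class with $k_i<m_i$. Unit $(i,k_i+1)$ is off. Since $\sum_{l>i}m_lD_l=D_i-1$, it has $\xi=K^{-k-1}$.

Consequently, every $Z$ strictly violates (1) whenever
$$\sqrt\beta\in\big(K^{-t}/(1+R),\,K^{-t}\big)\qquad\text{for some }t\in\{1,\dots,J\}.$$
Indeed, the first item applies if $k\ge t$ and the second if $k<t$. These $J$ windows are disjoint. Each $\beta$ in them belongs to $N$ for all small $\varepsilon$, so Fatou's lemma gives $\liminf_{\varepsilon\to0}\mu(N)\ge2J\ln(1+R)$. For $r=1$, the limiting system is exact for every $\varepsilon$. □

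**Remark 3.5.** The sparse ridge problem
$$\min_q\ \Big\|y-\sum_aB_aq_a\Big\|_2^2+\alpha\|q\|_2^2+\beta\|q\|_0$$
with $m$ columns $B_a$ is the welfare problem for $U(x)=-\|y-x\|_2^2$. The left-hand side of (2) is $\|p\|_2^2/4$, so we may take $R=\max_a\|B_a\|_2^2/\alpha$. An equilibrium certifies a zero duality gap. Hence, for every design and response, the perspective relaxation is exact for all $\beta$ outside a set of measure at most $2m\ln(1+R)$. For these $\beta$, repeatedly deleting the coefficient of smallest absolute value and refitting visits a global optimum.

## 4. Applications in Energy Market Modeling

### 4.1. Start-Up Costs

Let the units be power plants with strongly convex costs, capacities, and a common start-up cost $\beta$. The background may contain a congested network.

**Corollary 4.1.** *Suppose that Assumption 1(a) holds. Suppose also that each plant's node has a consumer who is served at every $\pi^Z$ and whose inverse demand is decreasing and $\sigma$-Lipschitz. Then*
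$$\mu(N)\le2m\ln\Big(1+\frac{\sigma}{2\min_a\alpha_a}\Big).$$

*Proof.* Let such a consumer, with inverse demand $P$, move from $d$ to $d'$. The price at this node changes by $P(d')-P(d)$. The consumer's term in (2) is
$$\int_d^{d'}\big(P(t)-P(d')\big)\,dt\ \ge\ \frac{(P(d')-P(d))^2}{2\sigma}.$$
Now apply Theorem 3.1. □

### 4.2. DC Line Switching

We use the model of Grübel et al. (2022, Sections 4 and 5.1.2), which builds on Fisher et al. (2008). The network $G=(V,A)$ has fixed lines $A_-$ and $m$ switchable lines $A_+$. The incidence vector $b_a$ of a line $a=(u,v)$ has entry $-1$ at $u$ and $+1$ at $v$.

The TSO chooses a topology $Z\subseteq A_+$ and flows $q$ on $A_-\cup Z$. These flows obey the loop law
$$X_aq_a=\theta_u-\theta_v\qquad(a=(u,v))\tag{9}$$
for some phase angles $\theta$, where $X_a>0$ is the reactance. With net withdrawals $x=\sum_ab_aq_a$, the TSO maximizes
$$\pi^\top x-\sum_a\alpha_aq_a^2-\beta\sum_{a\in Z}w_a,$$
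where all $\alpha_a>0$. Each $x_u$ is restricted to values that the players at $u$ can absorb, so it is zero at nodes without players. In an equilibrium, all players respond optimally and $x$ equals demand minus production. From now on, $N$ refers to this market. Grübel et al. use $\alpha_a\equiv\alpha$ and $w_a\equiv1$.

**Assumption 2.** The graph $(V,A_-)$ is connected, and there are no flow limits or phase shifts. A node may host a consumer, a producer, both, or neither. Inverse demands are continuous and strictly decreasing on $[0,\infty)$. Producers have finite capacities and convex, increasing, continuously differentiable costs.

This assumption is in force for the rest of the section.

**Definition 4.2.** The network is *aligned* if $\alpha_a/X_a$ is constant along every cycle of $G$.

For ohmic losses, this means a uniform ratio of resistance to reactance in each block. For $\alpha_a\equiv\alpha$, it means equal reactances in each block.

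Let
$$L_Z:=\sum_{a\in A_-\cup Z}\frac{b_ab_a^\top}{2\alpha_a},\qquad R_a(Z):=\frac{b_a^\top L_Z^+b_a}{2\alpha_a},$$
where $L_Z^+$ is the pseudoinverse. Let $T(Z)$ be the sum, over all spanning trees of $(V,A_-\cup Z)$, of the product of the numbers $1/(2\alpha_a)$ on the tree. We use three standard facts; see Lyons and Peres (2016) for the electrical background. The first is the matrix-tree theorem, which states that the product of the nonzero eigenvalues of $L_Z$ is $|V|\,T(Z)$. The other two are
$$\frac{T(Z\cup\{a\})}{T(Z)}=1+R_a(Z)\quad(a\notin Z),\qquad (b_a^\top p)^2\le(b_a^\top L_Z^+b_a)\,p^\top L_Zp.\tag{10}$$

For withdrawals $x$ that sum to zero, let $C_Z(x)$ be the transport cost of the unique flow that satisfies (9). This is a positive definite quadratic form. Define a symmetric matrix $Q_Z$ by
$$\tfrac12\pi^\top Q_Z\pi=\max_x\ \pi^\top x-C_Z(x).$$
The maximizer is $x=Q_Z\pi$. Without (9), the optimal flows would be $q_a=b_a^\top\pi/(2\alpha_a)$, so $Q_Z\preceq L_Z$. In an aligned network, the numbers $X_aq_a$ for these flows sum to zero around every cycle. They therefore satisfy (9), and $Q_Z=L_Z$.

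**Theorem 4.3.** *Suppose that Assumption 2 holds and that $w_a\equiv1$. The following bounds hold for all consumers and producers.*

*(a) If the network is aligned, then $\mu(N)\le2m\ln\big(1+\max_{a\in A_+}R_a(\emptyset)\big)$.*

*(b) If the network is aligned and all switchable lines have the same $\alpha_a$, then*
$$\mu(N)\le2\ln\frac{T(A_+)}{T(\emptyset)}.$$

*(c) If the switchable lines are controllable links, that is, exempt from (9), and if $\alpha_a\equiv\alpha$, then $\mu(N)\le2m\ln|V|$ for arbitrary reactances.*

*Proof.* (a) Form an auxiliary market with a price at every node. Each line is a separate price taker, is exempt from (9), and earns $(b_a^\top\pi)^2/(4\alpha_a)$. The switchable lines are the units. The fixed lines, consumers, and producers form the background.

For fixed $Z$, welfare maximization is a concave differentiable program with linear constraints. Production, and hence demand, is bounded, and the transport cost is coercive. So a solution with multipliers exists, which gives Assumption 1(a). The fixed lines contribute $\frac12p^\top L_\emptyset p$ to the left-hand side of (2). By (10), Assumption 1(b) holds with $R=\max_aR_a(\emptyset)$.

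In an auxiliary equilibrium, the flows and the topology maximize the TSO's objective with all constraints removed. They satisfy (9) by alignment and the withdrawal restrictions by market clearing. Thus every auxiliary equilibrium is an equilibrium of the switching market, and Theorem 3.1 applies.

(b) We sharpen Lemma 3.3 by a maximum principle. Let $a\in Z$, $Z'=Z\setminus\{a\}$, and $p=\pi^{Z'}-\pi^Z$. Orient $a$ so that $q:=b_a^\top\pi^Z/(2\alpha_a)\ge0$. We claim that
$$\max_up_u-\min_up_u=b_a^\top p\le R_a(Z')\,b_a^\top\pi^Z.\tag{11}$$

Let $\Delta$ be the change in demand minus production. Market clearing and the monotonicity of best responses give
$$L_{Z'}p=\Delta+qb_a,\qquad\sum_u\Delta_u=0,\qquad p_u\Delta_u\le0\quad(u\in V).$$
We may assume that $p$ is not constant. Let $V'$ be the set of nodes where $p$ is maximal. By connectivity, $\sum_{u\in V'}(L_{Z'}p)_u>0$.

On the other hand, $\sum_{u\in V'}\Delta_u\le0$. If $\max p>0$, this holds term by term. If $\max p\le0$, then $p_u<0$ and hence $\Delta_u\ge0$ for all $u\notin V'$, and the claim follows from $\sum_u\Delta_u=0$. So the head of $a$ lies in $V'$. Symmetrically, $p$ is minimal at the tail of $a$. This is the equality in (11). Finally, $p^\top L_{Z'}p\le q\,b_a^\top p$, and (10) gives the inequality.

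Since the switchable lines have equal coefficients, (11) implies
$$\sqrt{g_e(\pi^{Z'})}\le\sqrt{g_e(\pi^Z)}+R_a(Z')\sqrt{g_a(\pi^Z)}\qquad(e\in A_+).$$
In Algorithm 1, (6) therefore improves to
$$\beta^-(Z')\le(1+R_a(Z'))^2s=\big(T(Z)/T(Z')\big)^2s.$$
The measures of the intervals in (7) now telescope to the stated bound.

(c) Repeat the proof of (a), but treat the fixed network as one background player who obeys (9). Its term in (2) is
$$\tfrac12p^\top Q_\emptyset p\ \ge\ \max_t\ \big(t\,b_a^\top p-t^2C_\emptyset(b_a)\big)=\frac{(b_a^\top p)^2}{4C_\emptyset(b_a)}.$$
So we may take $R=\max_aC_\emptyset(b_a)/\alpha$. A unit flow that obeys (9) is acyclic and hence a convex combination of simple paths. This gives $C_\emptyset(b_a)\le\alpha(|V|-1)$. □

For $\alpha_a\equiv\alpha$, the ratio in (b) is the plain number of spanning trees of $G$ divided by that of the fixed network. Any fee can be turned into one with an equilibrium by raising or lowering it by at most this factor.

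Flow limits only remove deviations of the TSO. All three bounds therefore remain valid under limits that the $m+1$ solutions of Algorithm 1 respect.

### 4.3. Linear Markets

For lower bounds we use the following *linear market* with parameters $\gamma>0$ and $f\in\mathbb R^V$. Every node has a producer with cost $c(y)=y$ and capacity $\bar y$. It also has a consumer with inverse demand
$$P_u(d)=\bar\pi+(\bar y+f_u-d)/\gamma.$$
Nodes with both types of players also occur in the power instances of Grübel et al. (2022). We measure prices relative to $\bar\pi$, which does not affect the TSO, and put $H_Z:=\gamma\,\mathrm{Id}+Q_Z$.

**Lemma 4.4.** *Let $\bar\pi$ and $\bar y$ be sufficiently large, depending on the network, $\gamma$, and $f$. Then $Z$ is the topology of an equilibrium if and only if it maximizes*
$$Z'\mapsto\tfrac12\pi^\top Q_{Z'}\pi-\beta\sum_{a\in Z'}w_a\qquad\text{at }\pi=H_Z^{-1}f.$$
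*In this case, the equilibrium price is $H_Z^{-1}f$.*

*Proof.* There are finitely many prices $\pi=H_Z^{-1}f$. Choose the constants so that, at each of them, all producers run at capacity, all consumers are served, and every $Q_{Z'}\pi$ satisfies the withdrawal restrictions $x_u\ge-\bar y$. Net demand is then $f-\gamma\pi=Q_Z\pi$, which proves sufficiency.

This solution maximizes welfare for the fixed topology $Z$, and so does any equilibrium with topology $Z$. The optimal demands are unique by strict concavity. They are positive and therefore determine the prices. This proves necessity. □

We always choose $\bar\pi$ and $\bar y$ as in this lemma.

**Theorem 4.5.** *In the setting of Theorem 4.3(b), suppose that the switchable lines form a forest. Then the supremum of $\mu(N)$ over all markets equals $2\ln(T(A_+)/T(\emptyset))$.*

*Proof.* Let $\alpha$ be the common coefficient of the switchable lines. Number them $1,\dots,m$, and put $Z_k=\{k+1,\dots,m\}$. Their incidence vectors are independent, so we can choose $\pi^0$ with $b_a^\top\pi^0=\varepsilon^{m-a}$ for all $a$. Fix $\gamma>0$, and set $f=H_{Z_0}\pi^0$ and $\pi^k=H_{Z_k}^{-1}f$. Then
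$$\pi^k-\pi^0=H_{Z_k}^{-1}\sum_{a\le k}\frac{\varepsilon^{m-a}}{2\alpha}\,b_a=O(\varepsilon^{m-k}).$$
Hence $t_k:=b_k^\top\pi^{k-1}=\varepsilon^{m-k}(1+O(\varepsilon))$. The rank-one update formulas give
$$b_k^\top\pi^k=\rho_kt_k,\qquad\rho_k:=\frac{\det H_{Z_{k-1}}}{\det H_{Z_k}}>1.$$

We show that, for small $\varepsilon$, no equilibrium exists if $\tau:=2\sqrt{\alpha\beta}$ lies in $(t_k,\rho_kt_k)$. Choose $\lambda\in(0,1)$ so that $\pi=(1-\lambda)\pi^{k-1}+\lambda\pi^k$ satisfies $b_k^\top\pi=\tau$. For $a>k$, we have $b_a^\top\pi=\varepsilon^{m-a}+O(\varepsilon^{m-k})>\tau$. For $a<k$, the equality in (11) gives
$$|b_a^\top\pi|\le O(\varepsilon^{m-k+1})+(\tau-t_k)<\tau.$$
Moreover,
$$f-H_{Z_k}\pi=\frac{(1-\lambda)t_k}{\tau}\,\nabla g_k(\pi),$$
and the coefficient lies in $(0,1)$. So zero is a subgradient at $\pi$ of the strictly convex function
$$\Psi(\pi)=\tfrac12\pi^\top H_\emptyset\pi-f^\top\pi+\sum_{a\in A_+}\max\{g_a(\pi)-\beta,0\}.$$

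By Lemma 4.4, zero is also a subgradient of $\Psi$ at any equilibrium price. Such a price must thus equal $\pi$. The strict inequalities above then force the topology to be $Z_{k-1}$ or $Z_k$. But the prices of these topologies differ from $\pi$, a contradiction.

The $m$ windows are disjoint for small $\varepsilon$, so $\mu(N)\ge2\ln(\det H_{A_+}/\det H_\emptyset)$. By the matrix-tree theorem, $\det H_Z=\gamma|V|\,T(Z)+O(\gamma^2)$. Letting $\gamma\to0$ completes the proof. □

We next show that alignment cannot be dropped.

**Theorem 4.6.** *Let $G$ be simple, connected, and not aligned. Then there is a line $a$ on a cycle such that, for $A_+=\{a\}$ and $w_a=1$, some linear market has no equilibrium for any sufficiently small $\beta\ge0$. In particular, $\mu(N)=\infty$.*

*Proof.* Let $\mathcal K$ be the space of flows that satisfy (9) on all of $G$. For the inner product $\langle q,q'\rangle=\sum_eX_eq_eq'_e$, it is the orthogonal complement of the space of circulations. Let $\Pi$ be the orthogonal projection onto the circulations, and let $\Lambda=\operatorname{diag}(\alpha_e/X_e)$.

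For a line $a$ on a cycle, let $\mathbf 1_a$ be the unit flow on $a$ and put $h=\Pi\mathbf 1_a/(\Pi\mathbf 1_a)_a$. The denominator is positive because $a$ lies on a cycle. The circulation $h$ has $h_a=1$. It obeys (9) on $G-a$ because $\mathbf 1_a-\Pi\mathbf 1_a\in\mathcal K$. Switching off $a$ at fixed withdrawals thus turns $q\in\mathcal K$ into $q-q_ah$. The transport cost changes by
$$q_a\Big(q_a\sum_e\alpha_eh_e^2-2\langle\Lambda q,h\rangle\Big).\tag{12}$$

Suppose that (12) is semidefinite on $\mathcal K$ for every line on a cycle. A product of two independent linear forms is indefinite, so $\langle\Lambda q,h\rangle$ must be a multiple of $q_a$. Since $\langle\Lambda q,\Pi\mathbf 1_a\rangle=X_a(\Pi\Lambda q)_a$, there are constants $\nu_a$ with
$$(\Pi\Lambda q)_a=\nu_aq_a\qquad(q\in\mathcal K).$$
For bridges, this holds with $\nu_a=0$. By orthogonality, $\sum_eX_e\nu_eq_eq'_e=0$ for all $q,q'\in\mathcal K$.

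Let $q$ and $q'$ be generated by the angles that equal $1$ at one end of $a$, respectively at the other end, and $0$ elsewhere. Since $G$ is simple, their supports share only $a$. So $\nu_a=0$ for every $a$, and hence $\Lambda\mathcal K\subseteq\mathcal K$.

Now let $q$ be generated by the indicator of a node $v$, and apply the loop law for $\Lambda q$ to a cycle through $v$. The two cycle lines at $v$ must have the same ratio $\alpha_e/X_e$. So $G$ is aligned, a contradiction.

Therefore (12), which is $C_\emptyset-C_{\{a\}}$, is indefinite for some $a$. Convex conjugation reverses order, so $H_{\{a\}}-H_\emptyset$ is indefinite as well. Choose coordinates for $\pi$, and dual coordinates for $f$, in which
$$H_\emptyset=\mathrm{Id},\qquad H_{\{a\}}=\operatorname{diag}(\rho_i),\qquad\rho_1>1>\rho_2>0.$$
Set $f_1^2=2\rho_1/(\rho_1-1)$, $f_2^2=2\rho_2/(1-\rho_2)$, and all other $f_i=0$.

The TSO's gross gain from using $a$ is $\frac12\sum_i(\rho_i-1)\pi_i^2$. At the price with $a$ off, it equals $\rho_1-\rho_2>0$. At the price with $a$ on, it equals $1/\rho_1-1/\rho_2<0$. By Lemma 4.4, no equilibrium exists for $0\le\beta<\rho_1-\rho_2$. □

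Together, Theorems 4.3(a) and 4.6 settle the case $\alpha_a\equiv\alpha$, $w_a\equiv1$ on a simple graph under Assumption 2. The measure $\mu(N)$ is finite for all choices of switchable lines and all markets if and only if the reactances are constant on every block. Otherwise, lowering the fee need not help even in the absence of congestion. A triangle with reactances $1,1,2$ is an example.

The spanning tree ratio appears again if we fix the fees and vary the market.

**Theorem 4.7.** *Fix $\gamma>0$ and arbitrary fees $\beta w_a$, and let $H=\gamma\,\mathrm{Id}+L_{A_+}$. Let $f$ have a density of the form $\varphi(f^\top H^{-1}f)$ with $\varphi$ nonincreasing. Then the linear market has an equilibrium with probability at least*
$$\min_Z\frac{\det H_Z}{\det H}.$$
*If the network is aligned, this is at least $T(\emptyset)/T(A_+)$.*

An example is the centered Gaussian distribution with covariance $H$, which results from independent shocks at the nodes and along the lines. In an aligned network, such a market has an equilibrium at least as often as a weighted random spanning tree avoids all switchable lines.

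*Proof.* Let $Z(\pi)$ maximize the expression in Lemma 4.4 at the price $\pi$, with ties broken in a fixed order. Put $\Phi(\pi)=H_{Z(\pi)}\pi$. Every $f$ in the image of $\Phi$ has an equilibrium.

The map $\Phi$ is injective because it selects subgradients of the strictly convex function
$$\max_Z\Big(\tfrac12\pi^\top H_Z\pi-\beta\sum_{a\in Z}w_a\Big).$$
From $H_Z\preceq H$ we obtain $H_ZH^{-1}H_Z\preceq H_Z\preceq H$. Changing variables on each of the finitely many sets where $Z(\pi)$ is constant, we find that the image has probability
$$\int\varphi\big(\Phi(\pi)^\top H^{-1}\Phi(\pi)\big)\det H_{Z(\pi)}\,d\pi\ \ge\ \min_Z\det H_Z\int\varphi(\pi^\top H\pi)\,d\pi\ =\ \min_Z\frac{\det H_Z}{\det H}.$$

In an aligned network, the minimum is attained at $Z=\emptyset$. Adding a line $a$ multiplies the determinant by $1+b_a^\top H_Z^{-1}b_a/(2\alpha_a)\le1+R_a(Z)$. Now (10) gives the last claim. □

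Finally, there is no analogue of Theorem 4.3 for the transport cost factor.

**Example 4.8.** Join a producer and a consumer by one fixed and one switchable line with equal reactances and cost coefficient $\alpha$. Let $c(y)=y$ with a large capacity, and let $P(d)=1+1/d$ except near $d=0$.

With $k\in\{1,2\}$ lines in service, the welfare optimum has price difference $2\alpha d/k=1/d$. The gross profit per line at this price is $1/(2k)$, regardless of $\alpha$. Hence no equilibrium exists for $1/4<\beta<1/2$. By choosing the capacity and the cutoff near zero suitably, this holds simultaneously for all $\alpha$ in any prescribed compact subset of $(0,\infty)$.

## 5. Conclusion

For strongly convex units with bounded price impact, we determined the largest possible logarithmic range of charges without an equilibrium. It grows linearly in the number of units if the charges are equal and can grow exponentially otherwise. For uncongested aligned networks with a common fee and equal cost coefficients on the switchable lines, the bound can be read off the spanning trees.

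Two questions remain open. First, we do not know the exact worst case when the switchable lines contain cycles. Second, Theorem 4.3 does not cover ordinary switchable lines under congestion or in networks that are not aligned. In particular, it does not apply to the test networks of Grübel et al. (2022) whose reactances vary within a block. Theorem 4.6 shows that a general bound for such networks would have to depend on the market.
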